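\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\allowdisplaybreaks

\begin{document}

\title{\huge Age of Actuation and Age of Actuated Information for Any Finite Battery: Exact Distributions and Sharp Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the \textit{age of actuation (AoA)} and the \textit{age of actuated information (AoAI)} of a slotted energy harvesting (EH) actuator that caches one data packet and acts whenever it has both data and energy. Nikkhah, Ephremides, and Pappas found the two averages for a unit battery and independent Bernoulli arrivals. We characterize the entire distributions for every finite battery size $M$ and all jointly stationary ergodic arrivals that meet a nondegeneracy condition. The distributions are explicit when such arrivals are modulated by a finite Markov chain. For nondegenerate arrivals that regenerate at data receptions, we obtain the joint law of the two ages and the age of information. For independent Bernoulli arrivals, we prove that the average AoAI decreases with the data rate at every harvesting rate if and only if $M\le3$, and that a higher data rate can raise it by a factor of at most $9/8$. Finally, for arbitrary arrival sequences, we find the exact worst-case factors by which the two averages exceed those of a clairvoyant schedule. With a unit battery, they are $2$ for AoA and $3$ for AoAI.
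\end{abstract}

\section{Introduction}
Goal-oriented communication judges a message by what the receiver accomplishes with it \cite{kountouris}. The age of information (AoI) records how fresh the receiver's knowledge is, but a receiver that depends on energy harvesting (EH) may hold fresh knowledge and still be unable to act. Two metrics account for this. The age of actuation (AoA) counts the time since the last action \cite{wpt}. The age of actuated information (AoAI) counts the time since the packet behind that action was generated \cite{source}.

Nikkhah, Ephremides, and Pappas \cite[Theorems 1 and 2]{source} computed both averages for an actuator with a one-packet cache, a unit battery, and independent Bernoulli arrivals. Their extended paper \cite{extended} adds controller-driven queues, while its battery still holds one unit. Larger batteries are treated in \cite{wpt,scheduling} for actuators without a cache.

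In continuous time, the closest work is by Zheng, Zhou, Jiang, and Niu \cite{zheng}. Their last-come first-served system with one buffer place and zero service time is the counterpart of the AoAI model. They give the mean and the tail of the age for any battery size, assuming Poisson arrivals with data slower than energy. Moment generating functions for Poisson EH queues with service times appear in \cite{elmagid}. It is also known that spending energy at once is generally not age-optimal \cite{yates,wu}.

This paper removes the unit battery and the memoryless arrivals from the theorems of \cite{source}, and replaces the averages by distributions. Energy may come in batches, be correlated over time, and depend on the data. Theorem~\ref{th:general} covers stationary ergodic arrivals under a nondegeneracy condition. Theorems~\ref{th:markov} and~\ref{th:regen} give explicit formulas for Markov-modulated and regenerative arrivals.

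We then quantify the observation of \cite{source} that more updates can be harmful. For independent Bernoulli arrivals, the AoAI was seen there to escape this effect. Theorem~\ref{th:bernoulli} shows that it does so at all harvesting rates exactly when the battery holds at most three units, and gives the largest possible harm for each metric. Theorem~\ref{th:worst} gives the largest possible harm, for each battery size, with no statistical assumption.

Several of our tools are borrowed. A single signed state for data and energy is used in \cite{zheng}. The backward construction of a stationary state is due to Loynes \cite{loynes}, and its description through an exit problem is the duality of \cite{siegmund,asmussen}. The ratio formulas for the battery level are the classical finite-dam formula \cite{takacs} and a discrete analogue of the scale matrices of \cite{ivanovs}. We prove the versions that we need.

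\section{System Model}\label{sec:model}
In slot $t$, the actuator receives $\Lambda_1(t)\in\{0,1\}$ fresh data packets and harvests $\Lambda_2(t)\in\{0,1,2,\ldots\}$ energy packets. A new data packet overwrites the cached one. The battery holds up to $M$ energy packets, where $1\le M<\infty$. An actuation consumes one packet of each kind and takes place as soon as both are present.

Let $C(t)$ and $B(t)$ be the contents of the cache and the battery at the end of slot $t$. The actuation indicator $U(t)$ equals $1$ exactly when $C(t-1)+\Lambda_1(t)\ge1$ and $B(t-1)+\Lambda_2(t)\ge1$, and
\begin{align*}
C(t)&=\max\{C(t-1),\Lambda_1(t)\}-U(t),\\
B(t)&=\min\{M,\,B(t-1)+\Lambda_2(t)-U(t)\}.
\end{align*}
We start with $C(0)B(0)=0$, so that $C(t)B(t)=0$ for all $t$. The state is therefore described by $X(t)=B(t)-C(t)+1\in\{0,\ldots,M+1\}$, and
\begin{equation}\label{eq:X}
X(t)=\min\{M+1,\,(X(t-1)-\Lambda_1(t))^++\Lambda_2(t)\}.
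\end{equation}
The cache is full when $X=0$, and the battery is empty when $X\le1$.

Ages are read at the ends of slots, as in the Markov chains of \cite{source}. The AoI $I(t)$ is set to $1$ at a reception. At an actuation, the AoA $A(t)$ is set to $1$ and the AoAI $AI(t)$ is set to $I(t)$. In all other slots, each age grows by one. By the distribution of an age we mean its long-run empirical distribution, and $\bar I$, $\bar A$, and $\overline{AI}$ are long-run time averages. In Theorems~\ref{th:general}--\ref{th:bernoulli}, these limits exist almost surely and do not depend on the initial state.

The term \textit{Bernoulli arrivals} means that $\Lambda_1$ and $\Lambda_2$ are independent i.i.d.\ binary sequences with means $\lambda_1,\lambda_2\in(0,1)$. We write $\bar\lambda_i=1-\lambda_i$. Bernoulli arrivals with $M=1$ give the model of \cite{source}.

\section{Analytical Results}
We begin with the distributions and then turn to the effect of more frequent updates.

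\subsection{AoA and AoAI under Stationary Arrivals}
Call the arrivals \textit{regular} if $(\Lambda_1(t),\Lambda_2(t))_{t\in\mathbb Z}$ is stationary and ergodic, neither component is identically zero, and for some $n$,
\begin{equation}\label{eq:reg}
\Pr\Big(\Big|\sum_{t=1}^n\big(\Lambda_2(t)-\Lambda_1(t)\big)\Big|\ge M+1\Big)>0 .
\end{equation}
Condition (\ref{eq:reg}) lets the system forget its initial state. It holds for Bernoulli arrivals and, by the ergodic theorem, whenever the two mean rates differ.

We need three events concerning slots $1,\ldots,n$:
\begin{itemize}
\item $\cD_n$: no data packet is received;
\item $\cE_n$: no energy is harvested;
\item $\cG_n$: some data packet is received, and exactly one energy packet is harvested, in a slot strictly before the first reception.
\end{itemize}
The past enters through a walk started at $S_0=k\in\{1,\ldots,M+1\}$. At step $n\ge0$, the walk stops with success if $S_n=M+2$. Failing that, it stops with failure if $S_n\le\Lambda_2(-n)$. Otherwise it moves to
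\[
S_{n+1}=S_n-\Lambda_2(-n)+\Lambda_1(-n).
\]
Let $F_k$ be the event of success.

\begin{theorem}\label{th:general}
For every $M$, regular arrivals, and $n\ge0$,
\begin{align}
\Pr(A>n)={}&\Pr(F_1^c\cap\cD_n)+\Pr(F_2\cap\cE_n)\nonumber\\
&-\Pr\big((F_2\setminus F_1)\cap\cD_n\cap\cE_n\big),\label{eq:tailA}\\
\Pr(AI>n)={}&\Pr(\cD_n)+\Pr\big(F_2\cap(\cE_n\setminus\cD_n)\big)\nonumber\\
&+\Pr(F_1\cap\cG_n).\label{eq:tailAI}
\end{align}
The averages $\bar A$ and $\overline{AI}$, finite or not, are the sums of these expressions over $n\ge0$.
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:general}.
\end{proof}

\subsection{AoA and AoAI under Markov-Modulated Arrivals}
Theorem~\ref{th:general} becomes explicit when the arrivals are driven by a finite irreducible Markov chain $J(t)$ with stationary row vector $\bpi$. Given the past and $J(t-1)=i$, let $\bP_{d,e}(i,j)$ be the probability that $\Lambda_1(t)=d$, $\Lambda_2(t)=e$, and $J(t)=j$. Put
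\[
\mathbf D=\sum_{e\ge0}\bP_{0,e},\quad \mathbf E=\bP_{0,0}+\bP_{1,0},\quad \mathbf Z=\bP_{0,0}.
\]
For $\xi\in[0,1]$, write $\widehat{\mathbf D}=(\mathrm{Id}-\xi\mathbf D)^{-1}$, and define $\widehat{\mathbf E}$ and $\widehat{\mathbf Z}$ likewise.

\begin{theorem}\label{th:markov}
For every $M$ and regular Markov-modulated arrivals, the equations $\bff_{M+2}=\bpi$ and
\begin{equation}\label{eq:f}
\bff_k=\sum_{d=0}^1\sum_{e=0}^{k-1}\bff_{k-e+d}\bP_{d,e},\quad 1\le k\le M+1,
\end{equation}
have a unique solution in row vectors, and
\begin{align}
\sum_{n\ge0}\xi^n\Pr(A>n)={}&(\bpi-\bff_1)\widehat{\mathbf D}\one+\bff_2\widehat{\mathbf E}\one\nonumber\\
&-(\bff_2-\bff_1)\widehat{\mathbf Z}\one,\label{eq:mA}\\
\sum_{n\ge0}\xi^n\Pr(AI>n)={}&\bpi\widehat{\mathbf D}\one+\xi\,\bff_2\widehat{\mathbf Z}\bP_{1,0}\widehat{\mathbf E}\one\nonumber\\
&+\xi^2\bff_1\widehat{\mathbf Z}\bP_{0,1}\widehat{\mathbf Z}\bP_{1,0}\widehat{\mathbf E}\one.\label{eq:mAI}
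\end{align}
Setting $\xi=1$ gives $\bar A$ and $\overline{AI}$. If $\bP_{1,0}$ is invertible, then $\bff_k=\bpi\bW_{M+2}^{-1}\bW_k$, where $\bW_1=\mathrm{Id}$ and
\[
\bW_{k+1}=\Big(\bW_k-\sum_{\substack{e<k\\(d,e)\ne(1,0)}}\bW_{k-e+d}\bP_{d,e}\Big)\bP_{1,0}^{-1}.
\]
\end{theorem}

\begin{corollary}\label{cor}
For Bernoulli arrivals, let $x=\lambda_1\bar\lambda_2$, $y=\bar\lambda_1\lambda_2$, and $s=1-\bar\lambda_1\bar\lambda_2$. The cache is full with probability
\[
f_1=\Big(1+\frac{\lambda_2}{x}\sum_{j=0}^M(y/x)^j\Big)^{-1},
\]
and
\begin{align}
\bar A&=\frac1{\lambda_1}+f_1\Big(\frac1{\lambda_2}+\frac1s-\frac1{\lambda_1}\Big),\label{eq:bA}\\
\overline{AI}&=\frac1{\lambda_1}+\frac{f_1}{\lambda_2}\Big(1+\frac{xy}{s^2}\Big).\label{eq:bAI}
\end{align}
\end{corollary}
\begin{proof}
Both statements are proved in Appendix~\ref{app:markov}.
\end{proof}

The case $M=1$ of Corollary~\ref{cor} recovers Theorems 1 and 2 of \cite{source}. Formula (\ref{eq:bAI}) is the slotted counterpart of \cite[Theorem 4]{zheng} with one buffer place.

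\subsection{The Joint Law of the AoI, AoA, and AoAI}
A \textit{cycle} starts with a reception slot and ends just before the next one. Let $T$ be its length and $N$ its total harvest. Let $\tau$ be the number of its slots that precede its first harvest, with $\tau=T$ if $N=0$. Write $p_j=\Pr(N=j)$.

Call the arrivals \textit{regenerative} if the cycles, including their harvest patterns, are i.i.d.\ with $\E T<\infty$ and $0<p_0<1$. Any dependence inside a cycle is allowed. Define $\omega_0,\omega_1,\ldots$ by the power series
\begin{equation}\label{eq:omega}
\sum_{m\ge0}\omega_m\xi^m=\frac{p_0}{\E[\xi^N]-\xi},
\end{equation}
so that $\omega_0=1$ and $\omega_1=(1-p_1)/p_0$. For $\alpha,\beta,\gamma\in[0,1]$, put
\begin{align*}
\kappa&=\frac{(\omega_1-1)\E[(\beta\gamma)^T;N=0]+\E[\beta^{T-\tau}\gamma^T;N=1]}{1-\E[(\beta\gamma)^T;N=0]},\\
\Gamma_+&=\frac1{\E T}\,\E\sum_{i=1}^T(\alpha\beta\gamma)^i,\\
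\Gamma_0&=\frac1{\E T}\,\E\Big[\kappa\sum_{i=1}^\tau(\alpha\beta\gamma)^i+\sum_{i=\tau+1}^T(\alpha\gamma)^i\beta^{i-\tau}\Big].
\end{align*}
None of these three quantities depends on $M$.

\begin{theorem}\label{th:regen}
For every $M$ and regenerative arrivals,
\begin{equation}\label{eq:joint}
\E\big[\alpha^I\beta^A\gamma^{AI}\big]=\Big(1-\frac1{\omega_M}\Big)\Gamma_++\frac1{\omega_M}\Gamma_0 .
\end{equation}
If $\E T^2<\infty$, then $\bar I=\E[T(T+1)]/(2\E T)$ and
\[
\bar A=\bar I+\frac{m_A\E\tau-\E[\tau(T-\tau)]}{\omega_M\E T},\quad
\overline{AI}=\bar I+\frac{m_{AI}\E\tau}{\omega_M\E T},
\]
where
\begin{align*}
m_A&=\big(\omega_1\E[T;N=0]+\E[T-\tau;N=1]\big)/(1-p_0),\\
m_{AI}&=\big(\omega_1\E[T;N=0]+\E[T;N=1]\big)/(1-p_0).
\end{align*}
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:regen}.
\end{proof}

\begin{remark}
The joint law is a mixture of two fixed laws, and the battery size changes only the weight. In particular, the sign of $\bar A-\bar I$ is the same for all $M$. This sign can be negative, contrary to the ordering $\bar I\le\bar A$ asserted in \cite[Remark 1]{source} and, for the battery model, in \cite[Section IV-B]{extended}. For Bernoulli arrivals, (\ref{eq:bA}) shows that $\bar A<\bar I$ exactly when $1/\lambda_2+1/s<1/\lambda_1$. For example, $M=1$, $\lambda_1=0.1$, and $\lambda_2=0.5$ give $\bar A\approx9.94$ and $\bar I=10$. Theorem 1 of \cite{source} gives the same value.
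\end{remark}

\subsection{The Effect of the Data Rate under Bernoulli Arrivals}

\begin{theorem}\label{th:bernoulli}
For Bernoulli arrivals, the following hold.
\begin{enumerate}
\item[(i)] $\overline{AI}$ is strictly decreasing in $\lambda_1\in(0,1)$ for every $\lambda_2$ if and only if $M\le3$. For every $M$, it is strictly decreasing in $\lambda_1\in(0,\lambda_2]$, and strictly decreasing in $\lambda_2$.
\item[(ii)] For every $M$ and $\lambda_2$, $\bar A$ is strictly increasing in $\lambda_1$ when $\lambda_1$ is close enough to $1$.
\item[(iii)] For fixed $M$ and $\lambda_2$, and any $\lambda_1<\lambda_1'$,
\[
\frac{\overline{AI}(\lambda_1')}{\overline{AI}(\lambda_1)}\le\frac98,\qquad
\frac{\bar A(\lambda_1')}{\bar A(\lambda_1)}\le\frac{13+5\sqrt5}{22}.
\]
Each constant is the supremum of its ratio over $M$, $\lambda_2$, and $\lambda_1<\lambda_1'$.
\end{enumerate}
\end{theorem}
\begin{proof}
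The proof is in Appendix~\ref{app:bernoulli}.
\end{proof}

\subsection{AoA and AoAI under Arbitrary Arrivals}
We now drop all statistical assumptions. The actuator of Section~\ref{sec:model} is compared with a \textit{competitor} that has the same arrivals, cache, and battery size. The competitor may know the future, ignore receptions, and postpone actuations. Its AoA is $A^*$, and its AoAI $AI^*$ is the age of the last packet that it actuated. Both systems end slot $0$ with an empty cache and all ages equal to $1$.

Let $\theta$ be the unique positive root of
\begin{equation}\label{eq:theta}
\theta^3=(M-1)(\theta^2+\theta)+1,
\end{equation}
and put $c_M=1+\theta+1/\theta$. Thus $c_1=3$, $c_2\approx3.383$, and $c_3\approx4.184$.

\begin{theorem}\label{th:worst}
For every $M$, arrival sequence, horizon $K$, and competitor,
\begin{align}
\sum_{t=0}^KA(t)&\le(M+1)\sum_{t=0}^KA^*(t),\label{eq:wA}\\
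\sum_{t=0}^KAI(t)&\le c_M\sum_{t=0}^KAI^*(t).\label{eq:wAI}
\end{align}
For each $M$, neither constant can be lowered. This remains true for periodic arrivals with $\Lambda_2(t)\in\{0,1\}$ and competitors that only ignore some receptions.
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:worst}.
\end{proof}

Hence $M+1$ and $c_M$ are also the exact worst-case factors by which additional data packets can raise the average AoA and AoAI.

\section{Numerical Results}
Table~\ref{tab} evaluates (\ref{eq:bA}) and (\ref{eq:bAI}) at $\lambda_2=0.1$. For $M=1$ and $M=3$, the average AoAI falls as $\lambda_1$ grows. For $M=30$, it rises from $10.35$ to $10.96$ when $\lambda_1$ goes from $0.1$ to $0.25$. Intuitively, a large battery serves almost every packet on arrival when the two rates match. Faster data keep the battery empty, so that many actuations use packets that have aged in the cache. The average AoA rises between $\lambda_1=0.25$ and $\lambda_1=0.5$ for all three battery sizes.

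\begin{table}[h]
\centering
\caption{Average AoA and AoAI for Bernoulli arrivals, $\lambda_2=0.1$.}
\label{tab}
\begin{tabular}{|c|cc|cc|cc|}
\hline
&\multicolumn{2}{c|}{$\lambda_1=0.1$}&\multicolumn{2}{c|}{$\lambda_1=0.25$}&\multicolumn{2}{c|}{$\lambda_1=0.5$}\\
$M$&$\bar A$&$\overline{AI}$&$\bar A$&$\overline{AI}$&$\bar A$&$\overline{AI}$\\ \hline
1&11.63&13.80&9.70&11.28&9.87&10.62\\
3&10.97&12.25&9.47&10.99&9.85&10.60\\
30&10.15&10.35&9.45&10.96&9.85&10.60\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}
We obtained the distributions of AoA and AoAI for every finite battery under regular stationary arrivals, and their joint law with the AoI under regenerative arrivals. Under Bernoulli arrivals, faster updates always improve the average AoAI only when the battery holds at most three units, although the loss never exceeds $12.5\%$. For arbitrary arrivals, extra updates can cost much more, and the exact worst-case factors are $M+1$ for AoA and $c_M$ for AoAI.

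\appendices

\section{Proof of Theorem 1: Stationary Arrivals}\label{app:general}
We first decide, on each sample path, whether an age exceeds a given value. For $u\le t$, let $\cD$, $\cE$, and $\cG$ be the three events of Theorem~\ref{th:general} for the slots in $(u,t]$.

\begin{lemma}\label{lem:window}
(a) $A(t)>t-u$ if and only if either $X(u)\ge1$ and $\cD$ holds, or $X(u)\le1$ and $\cE$ holds.

(b) $AI(t)>t-u$ if and only if one of three disjoint cases occurs: $\cD$ holds; $X(u)\le1$ and $\cE\setminus\cD$ holds; or $X(u)=0$ and $\cG$ holds.
\end{lemma}
\begin{proof}
(a) The inequality says that $(u,t]$ contains no actuation. Without an actuation, a nonempty cache or battery stays nonempty. Hence there is no actuation exactly when one of the two resources is absent at time $u$ and does not arrive in $(u,t]$.

(b) The inequality says that no packet received in $(u,t]$ is actuated by slot $t$. This is so on $\cD$. Otherwise, let $r$ be the first reception slot in $(u,t]$, and let $e$ be the total harvest in $(u,r)$. By (\ref{eq:X}) and $M\ge1$, we have $B(r-1)=0$ exactly when $X(u)+e\le1$. Every actuation in $[r,t]$ uses a packet received in $[r,t]$. Such an actuation occurs exactly when $B(r-1)\ge1$ or energy arrives in $[r,t]$. Therefore, outside $\cD$, the inequality is equivalent to
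\begin{equation}\label{eq:criterion}
X(u)+e\le1\ \text{ and no harvest in }[r,t].
\end{equation}
The values $e=0$ and $e=1$ give the last two cases.
\end{proof}

Next we construct the stationary state. By (\ref{eq:X}), for $1\le k\le M+1$, the inequality $X(t)<k$ is equivalent to
\begin{equation}\label{eq:dual}
\Lambda_2(t)<k\ \text{ and }\ X(t-1)<k-\Lambda_2(t)+\Lambda_1(t).
\end{equation}
Also, $X(t)<M+2$ always holds. The walk $S_n$ is obtained by iterating (\ref{eq:dual}) backward from $t=0$.

A walk that never stops stays in $\{1,\ldots,M+1\}$, so any two of its values differ by at most $M$. By (\ref{eq:reg}) and ergodicity, this has probability zero. Hence all $M+1$ walks stop within an almost surely finite number $\zeta$ of steps. If the system is started before time $-\zeta$, in any state, then $X(0)<k$ holds exactly on $F_k$.

This defines a state $\tilde X(0)$ as a function of the past arrivals, with $F_k=\{\tilde X(0)<k\}$. Its shifts $\tilde X(t)$ satisfy (\ref{eq:X}) and are stationary and ergodic jointly with the arrivals. By Lemma~\ref{lem:window}(a), every interval containing both a reception and a harvest contains an actuation. The ages of the stationary system are therefore finite. Lemma~\ref{lem:window} with $u=0$ and $t=n$ shows that their tails are (\ref{eq:tailA}) and (\ref{eq:tailAI}).

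For a system started at time $0$ in any state, $\Pr(X(t)\ne\tilde X(t))\le\Pr(\zeta\ge t)\to0$. Once the two states agree, they agree forever. After one further reception and a subsequent actuation, the ages agree as well. The ergodic theorem for nonnegative functions now gives the empirical distributions and the averages.

\section{Proof of Theorem 2 and Corollary 1: Markov-Modulated Arrivals}\label{app:markov}
Let $\bff_k(i)=\Pr(\tilde X(0)<k,\ J(0)=i)$. Then $\bff_{M+2}=\bpi$, and (\ref{eq:f}) follows from (\ref{eq:dual}), stationarity, and the Markov property.

For uniqueness, let $(\mathbf h_k)$ solve (\ref{eq:f}) with $\mathbf h_{M+2}=\mathbf 0$. Choose $b$ such that $|\mathbf h_k|\le b\bpi$ entrywise for all $k$. Iterate (\ref{eq:f}) $n$ times. The terms that remain correspond to arrival words along which $S_0,\ldots,S_n$ are defined and lie in $\{1,\ldots,M+1\}$. Thus $|\mathbf h_k|\one$ is at most $b$ times the probability of these words. That probability tends to zero, so $\mathbf h_k=\mathbf 0$.

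If $\bP_{1,0}$ is invertible, solving (\ref{eq:f}) for $\bff_{k+1}$ shows that its solutions are exactly the sequences $\bff_k=\bff_1\bW_k$. A nonzero left null vector of $\bW_{M+2}$ would contradict uniqueness. Hence $\bff_1=\bpi\bW_{M+2}^{-1}$.

Each of $\mathbf D$, $\mathbf E$, and $\mathbf Z$ is entrywise at most the irreducible transition matrix of $J$, and differs from it by regularity. Their spectral radii are therefore below one. The events $\cD_n$, $\cE_n$, and $\cD_n\cap\cE_n$ have matrices $\mathbf D^n$, $\mathbf E^n$, and $\mathbf Z^n$. Splitting at the first reception, and also at the single harvest in the case of $\cG_n$, gives the matrices
\begin{align*}
\cE_n\setminus\cD_n:&\quad\sum_{i+j=n-1}\mathbf Z^i\bP_{1,0}\mathbf E^j,\\
\cG_n:&\quad\sum_{h+i+j=n-2}\mathbf Z^h\bP_{0,1}\mathbf Z^i\bP_{1,0}\mathbf E^j .
\end{align*}
Given $J(0)$, all these events are independent of $\tilde X(0)$. Substituting in (\ref{eq:tailA}) and (\ref{eq:tailAI}) and summing against $\xi^n$ proves (\ref{eq:mA}) and (\ref{eq:mAI}).

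For Bernoulli arrivals, all matrices are scalars and $s=x+\lambda_2$. Equation (\ref{eq:f}) becomes $xf_2=sf_1$ and
\[
x(f_{k+1}-f_k)=y(f_k-f_{k-1}),\quad2\le k\le M+1.
\]
Hence $f_{k+1}-f_k=f_1(\lambda_2/x)(y/x)^{k-1}$, and $f_{M+2}=1$ gives $f_1$. At $\xi=1$, (\ref{eq:mA}) and (\ref{eq:mAI}) read
\begin{align*}
\bar A&=\frac{1-f_1}{\lambda_1}+f_1\frac{s^2-\lambda_2^2}{x\lambda_2s},\\
\overline{AI}&=\frac1{\lambda_1}+f_1\Big(\frac sx+\frac ys\Big)\frac{x}{s\lambda_2},
\end{align*}
which are (\ref{eq:bA}) and (\ref{eq:bAI}).

\section{Proof of Theorem 3: The Joint Law}\label{app:regen}
Let $Y$, $A_-$, and $AI_-$ be the battery level and the two ages just before a cycle. By (\ref{eq:X}), the level just before the next cycle is
\[
Y'=\min\{M,(Y+N-1)^+\}.
\]
In the $i$th slot of the cycle, $I=i$ and
\begin{equation}\label{eq:cycle}
(A,AI)=\begin{cases}
(i,\ i),&Y\ge1,\\
(A_-+i,\ AI_-+i),&Y=0,\ i\le\tau,\\
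(i-\tau,\ i),&Y=0,\ i>\tau.
\end{cases}
\end{equation}

Extend the cycles to a two-sided i.i.d.\ sequence. Any $M$ consecutive cycles with $N=0$ empty the battery, and any cycle with $N\ge1$ erases the earlier ages. Since $0<p_0<1$, there is a stationary version of $(Y,A_-,AI_-)$ that is a function of the preceding cycles, and every trajectory eventually coincides with it. This triple is independent of the current cycle. By the ergodic theorem, the time average of a nonnegative function of the ages is its expected sum over a cycle divided by $\E T$.

For $0\le m<M$, we have $Y'\le m$ exactly when $Y+N\le m+1$, so
\[
\Pr(Y\le m)=\sum_{j=0}^{m+1}p_j\Pr(Y\le m+1-j).
\]
By (\ref{eq:omega}), the numbers $\omega_m$ satisfy the same recursion. Since $p_0>0$, it follows that $\Pr(Y\le m)=\omega_m\Pr(Y=0)$ for $m\le M$. Consequently,
\[
\Pr(Y=0)=\frac1{\omega_M},\qquad\Pr(Y=1)=\frac{\omega_1-1}{\omega_M}.
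\]

Let $\tilde\kappa=\E[\beta^{A_-}\gamma^{AI_-}\mid Y=0]$. The event $Y'=0$ occurs exactly when $(Y,N)$ is $(0,0)$, $(1,0)$, or $(0,1)$. Apply (\ref{eq:cycle}) with $i=T$ in these three cases and cancel the common factor $1/\omega_M$. This gives
\[
\tilde\kappa=(\tilde\kappa+\omega_1-1)\E[(\beta\gamma)^T;N=0]+\E[\beta^{T-\tau}\gamma^T;N=1].
\]
Thus $\tilde\kappa=\kappa$. Summing $\alpha^I\beta^A\gamma^{AI}$ over a cycle by means of (\ref{eq:cycle}) proves (\ref{eq:joint}).

The left derivatives of $\kappa$ at $\beta=\gamma=1$ give $\E[A_-\mid Y=0]=m_A$ and $\E[AI_-\mid Y=0]=m_{AI}$. When $Y=0$, the cycle sums of $A-I$ and $AI-I$ are $\tau A_--\tau(T-\tau)$ and $\tau AI_-$. When $Y\ge1$, both vanish. Taking expectations gives the averages.

\section{Proof of Theorem 4: The Effect of the Data Rate}\label{app:bernoulli}
By (\ref{eq:X}), extra energy cannot lower $X$. By (\ref{eq:criterion}), it then cannot raise $AI(t)$. Hence $\overline{AI}$ is nonincreasing in $\lambda_2$. It is a rational function of $\lambda_2$ that diverges as $\lambda_2\to0$, so it is strictly decreasing.

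Now fix $\lambda_2$, and put $\varepsilon=\bar\lambda_2$, $\rho=y/x$, and $v=\varepsilon\rho$. As $\lambda_1$ increases, $\rho$ decreases from $\infty$ to $0$, and $\rho=1$ at $\lambda_1=\lambda_2$. Define
\begin{gather*}
R=\sum_{j=0}^M\rho^j+\varepsilon\rho^{M+1},\\
G=1+\frac{\varepsilon^2\rho}{(1+v)^2},\qquad H=1-\frac{v(\lambda_2+v)}{1+v}.
\end{gather*}
We have $\lambda_2/\lambda_1=\lambda_2+v$, $s/x=(1+v)/\varepsilon$, and $f_1=\varepsilon/R$. Corollary~\ref{cor} becomes
\begin{equation}\label{eq:GH}
\lambda_2\overline{AI}=\lambda_2+\varepsilon\Big(\rho+\frac GR\Big),\quad
\lambda_2\bar A=\lambda_2+\varepsilon\Big(\rho+\frac HR\Big).
\end{equation}

\subsection{Monotonicity of the Average AoAI}
Let $\Phi=\rho+G/R$. In this subsection, primes denote derivatives in $\rho$. Since $G'=\varepsilon^2(1-v)/(1+v)^3$,
\begin{equation}\label{eq:Phi}
R^2\Phi'=L-\frac{\varepsilon^2Q}{(1+v)^3},
\end{equation}
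where $L=R^2-R'$ and $Q=(1+v)\rho R'-(1-v)R$. Expanding gives
\begin{align*}
L={}&(M+1)(1-\varepsilon)\rho^M+\varepsilon^2\rho^{2M+2}\\
&+\sum_{i=1}^{M+1}(M+1-i+2\varepsilon)\rho^{M+i},\\
Q={}&\sum_{j=0}^M\big(j-1+(j+1)v\big)\rho^j\\
&+\varepsilon\big(M+(M+2)v\big)\rho^{M+1}.
\end{align*}
Their values at $\varepsilon=1$ are
\begin{align*}
L_1&=\sum_{i=1}^{M+2}(M+3-i)\rho^{M+i},\\
Q_1&=\sum_{j=0}^{M+1}\big(j-1+(j+1)\rho\big)\rho^j .
\end{align*}
We have $Q\le Q_1$, and $Q_1$ increases with $M$. For $M=3$, it equals
\[
q(\rho)=-1+\rho+3\rho^2+5\rho^3+7\rho^4+5\rho^5.
\]

\textit{Any $M$, and $\rho\ge1$.} Here $L\ge\rho^ML(1)$ and $R'\le\rho^MR'(1)$, while $L(1)-R'(1)=M+1+\varepsilon^2>0$. Thus $R'\le R^2/2$. Also, $G\le5/4$, $G'\ge-1/27$, and $R\ge1$. Therefore
\[
\Phi'=1+\frac{G'}R-\frac{GR'}{R^2}\ge1-\frac1{27}-\frac58>0 .
\]

\textit{$M\le3$, and $\rho\le1$.} The first two terms of $L$ add up to at least $(1-\varepsilon+\varepsilon^2)\rho^{2M+2}\ge\varepsilon\rho^{2M+2}$. Comparing the remaining coefficients gives $L\ge\varepsilon L_1$. By (\ref{eq:Phi}), it suffices to show that
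\begin{equation}\label{eq:suff}
\frac{(1+v)^3}{v}\,\rho L_1>Q_1 .
\end{equation}
The function $(1+v)^3/v$ decreases on $(0,1/2]$, and its minimum over $v>0$ is $27/4$.

Suppose first that $\rho\le1/2$. The left side of (\ref{eq:suff}) is then at least $(1+\rho)^3L_1$. Put $\psi=\rho^4(5+4\rho+3\rho^2+2\rho^3)$. For $M=3$, clearly $L_1\ge\psi$. For $M=1,2$, the same follows from $\psi\le8\rho^4\le4\rho^3\le2\rho^2$. Finally,
\begin{multline*}
(1+\rho)^3\psi-q=(1-\rho-2\rho^2-2\rho^3)^2(1+\rho+2\rho^2+2\rho^3)\\
+\rho^5\big[(4-8\rho^2)+\rho(2-5\rho^2)+\rho^4+2\rho^5\big],
\end{multline*}
which is positive for $0<\rho\le1/2$.

Suppose next that $1/2\le\rho\le1$. The left side of (\ref{eq:suff}) is at least $27\rho L_1/4$. For $M=1$, this exceeds $9\rho^3\ge3\rho^2+3\rho^3\ge Q_1$. For $M=2,3$, we have $L_1\ge8\rho^4$, so it is at least $54\rho^5$. This exceeds $q$, because
\[
47\rho^5-q=(2\rho-1)(21\rho^4+7\rho^3+\rho^2-\rho-1)\ge0 .
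\]

\textit{$M\ge4$.} At $\varepsilon=1$ and $\rho=1/2$, we have $L_1<(M+2)2^{-M}\le3/8$. Hence
\[
(1+\rho)^3L_1<\tfrac{81}{64}<\tfrac{47}{32}=q(\tfrac12)\le Q_1 .
\]
By (\ref{eq:Phi}) and continuity, $\Phi'(1/2)<0$ for all sufficiently small $\lambda_2$. This completes (i).

\subsection{The Two Sharp Constants}
Put
\[
\delta=\rho-1+\frac1R=\frac{(\lambda_2+v)\rho^{M+1}}R .
\]
This quantity is positive and increasing in $\rho$. For fixed $\rho<1$, it tends to zero as $M\to\infty$, uniformly in $\varepsilon$. From (\ref{eq:GH}),
\begin{align}
\lambda_2\overline{AI}&=1+\varepsilon\big[(1-\rho)(G-1)+G\delta\big],\label{eq:d1}\\
\lambda_2\bar A&=1+\varepsilon\big[(1-\rho)(H-1)+H\delta\big]\label{eq:d2}\\
&=1+\varepsilon\delta\Big(1-\frac{\varepsilon}{\rho^M(1+v)}\Big).\label{eq:d3}
\end{align}
By (\ref{eq:d2}), the rational function $\lambda_2\bar A$ equals $1-\varepsilon^2\lambda_2\rho+O(\rho^2)$ near $\rho=0$. This proves (ii).

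For (iii), let $\rho$ and $\tilde\rho<\rho$ correspond to $\lambda_1$ and $\lambda_1'$. On $(0,1]$, the product $G\delta$ is positive and increasing, and
\[
0\le(1-\rho)(G-1)\le\frac{\rho(1-\rho)}{(1+\rho)^2}\le\frac18 .
\]
If $\rho\le1$, then (\ref{eq:d1}) gives $\lambda_2\overline{AI}(\lambda_1)\ge1$ and $\lambda_2\overline{AI}(\lambda_1')\le\lambda_2\overline{AI}(\lambda_1)+1/8$. So the ratio is at most $9/8$. The case $\rho>1$ follows because $\Phi$ increases on $[1,\infty)$. For sharpness, take $\tilde\rho=1/3$, let $\varepsilon\to1$ and $M\to\infty$, and then let $\rho\uparrow1$.

For the AoA, both $\delta$ and the last factor of (\ref{eq:d3}) increase with $\rho$. Thus, if $\lambda_2\bar A(\lambda_1')\ge1$, the ratio is at most $1$. It remains to bound $\lambda_2\bar A$ from below. For $\rho\ge1$, it exceeds $1$ by (\ref{eq:d3}). For $\rho<1$, put $\eta=\lambda_2+v\in(v,1)$. Then $H>0$, and (\ref{eq:d2}) gives
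\[
1-\lambda_2\bar A\le\eta(1-\eta)\frac v{1+v}.
\]
The right side is at most $1/12$ if $v\le1/2$, and at most $v^2(1-v)/(1+v)$ otherwise. The latter function is largest at $v=(\sqrt5-1)/2$, where it equals $(5\sqrt5-11)/2>1/12$. Hence $\lambda_2\bar A\ge(13-5\sqrt5)/2$, whose reciprocal is the stated constant. For sharpness, take $\rho=(\sqrt5-1)/2$ and let $\tilde\rho\to0$, $\varepsilon\to1$, and $M\to\infty$ in (\ref{eq:d2}).

\section{Proof of Theorem 5: Arbitrary Arrivals}\label{app:worst}
Let $a_1<a_2<\cdots$ be the actuation slots up to $K$ of the actuator of Section~\ref{sec:model}. Add $a_0=0$ at the start of this list and $K+1$ at its end. Let $g_j$ be the reception slot of the packet used at $a_j$, with $g_0=0$. The freshest packet is always used, so $(g_j,a_j]$ contains no reception and $g_j\le a_j<g_{j+1}$.

\subsection{The Bound for the AoA}
By Lemma~\ref{lem:window}(a), the interval $(a_j,a_{j+1})$ contains no reception or no harvest. In either case, the competitor actuates there at most $M$ times. These actuations split the $n=a_{j+1}-a_j$ slots of $[a_j,a_{j+1})$ into at most $M+1$ runs. On a run of length $\ell$, the sum of $A^*$ is at least $\ell(\ell+1)/2$. By the Cauchy--Schwarz inequality, the total is at least $n(n+1)/(2(M+1))$. The sum of $A$ over the same slots is $n(n+1)/2$. This proves (\ref{eq:wA}).

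\subsection{A Quadratic Inequality}
Write $c=c_M$. We have $\theta=1$ for $M=1$ and $\theta>1$ for $M\ge2$. Equation (\ref{eq:theta}) is equivalent to
\begin{equation}\label{eq:id}
(\theta-1)(c-M+1)=2(M-1).
\end{equation}

\begin{lemma}\label{lem:quad}
Let $\{0,\ldots,m\}$ be covered by intervals, called blocks, each starting at the index where the previous one ends. Suppose that the block sizes are $k_l+1\ge2$, with $\sum_l(k_l-1)\le M-1$. Write $i\prec i'$ if $i<i'$ and the two indices share a block. Then, for nonnegative $\ell_0,\ldots,\ell_m$,
\[
2\sum_{i\prec i'}\ell_i\ell_{i'}\le(c-1)\sum_i\ell_i^2 .
\]
\end{lemma}
\begin{proof}
Consider a block with end values $a,b$ and $e=k_l-1\ge1$ interior values. Let the interior values have sum $\sigma$ and sum of squares $\sigma_2\ge\sigma^2/e$. Such a block requires $M\ge2$, and then $c>M-1\ge e$ by (\ref{eq:id}). In the left side minus the right side, the terms involving these interior values add up to
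\begin{align*}
\sigma^2+2\sigma(a+b)-c\sigma_2&\le2\sigma(a+b)-(c/e-1)\sigma^2\\
&\le\frac{e(a+b)^2}{c-e}\le\frac{e(\theta-1)(a+b)^2}{2(M-1)}.
\end{align*}
Select a block whose end values $a_*,b_*$ have the largest sum. The interior terms of all blocks together contribute at most $(\theta-1)(a_*^2+b_*^2)$.

It remains to bound the products of end values. For the selected block, use $2a_*b_*\le a_*^2+b_*^2$. For every other block, use $2ab\le a^2/\theta+\theta b^2$, where $a$ is the end nearer to the selected block. The squares $a_*^2$ and $b_*^2$ each receive a total coefficient of at most $(\theta-1)+1+1/\theta$. Every other squared end value receives at most $\theta+1/\theta$. Both bounds equal $c-1$.
\end{proof}

\subsection{The Bound for the AoAI}
Call a pair $(u,t)$ with $0\le u\le t\le K$ \textit{stale} for a system if no packet received in $(u,t]$ is actuated by that system up to slot $t$. The two sums in (\ref{eq:wAI}) count the stale pairs of the two systems. Every stale pair of the actuator has both entries in one of the windows
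\[
V_j=\{g_j,\ldots,a_{j+1}-1\},
\]
namely the one with $a_j\le t<a_{j+1}$.

Call $V_j$ \textit{active} if the competitor actuates, before slot $a_{j+1}$, a packet received after slot $g_j$. Every pair in an inactive window is stale for the competitor.

If $V_j$ is active, then $(a_j,a_{j+1})$ contains a reception. By Lemma~\ref{lem:window}(a), it contains no harvest and $B(a_j)=0$. Hence $B(a_{j+1}-1)=0$. If $V_{j+1}$ is active too, then also $B(a_{j+1})=0$, which forces $\Lambda_2(a_{j+1})=1$.

Consider a maximal run $V_h,\ldots,V_j$ of active windows. Its span is the interval $\{g_h,\ldots,a_{j+1}-1\}$. Different runs have disjoint spans, because $g_{j+2}>a_{j+1}$. Mark each reception slot $r>g_h$ whose packet the competitor actuates before $a_{j+1}$. These actuations lie in $(a_h,a_{j+1})$, where exactly $j-h$ energy packets arrive. So there are at most $M+j-h$ marks.

For $h\le l\le j$, let $k_l$ be the number of marks in $(a_l,a_{l+1}]$. Since $V_l$ is active, $k_l\ge1$. Also,
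\[
\sum_{l=h}^j(k_l-1)\le M-1 .
\]
Cut the span between $r-1$ and $r$ at every mark $r$, and let $\ell_0,\ldots,\ell_m$ be the sizes of the pieces. A pair inside one piece is stale for the competitor. The span therefore contains at least $\frac12\sum_i\ell_i^2$ stale pairs of the competitor.

Let block $l$ consist of the $k_l+1$ pieces adjacent to the marks in $(a_l,a_{l+1}]$. The window $V_l$ is cut at least once. It is cut only by marks in this interval, because $(g_l,a_l]$ contains no reception. Hence $V_l$ meets only pieces of block $l$. A pair that lies in a window of the run and is not stale for the competitor must therefore join two different pieces of one block. By Lemma~\ref{lem:quad}, the number of such pairs is at most
\[
\sum_{i\prec i'}\ell_i\ell_{i'}\le\frac{c-1}2\sum_i\ell_i^2 .
\]
Now sum over the runs. The number of pairs that are stale only for the actuator is at most $c-1$ times the number that are stale for the competitor. This proves (\ref{eq:wAI}).

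\subsection{Sharpness}
Take $h$ blocks of size $2$, then a central block of size $M+1$, then $h$ more blocks of size $2$. Fix positive integers $\ell_0,\ldots,\ell_m$ for their indices, and a large integer $n$. One period of the arrivals consists of the following parts:
\begin{enumerate}
\item $M+1$ slots with one energy packet each and no data;
\item one slot with a data packet and an energy packet;
\item $M+1$ slots with one data packet each and no energy;
\item pieces of $n\ell_0,\ldots,n\ell_m$ slots. A data packet arrives in the first slot of every piece except piece $0$. An energy packet arrives in the last slot of every piece shared by two blocks. Nothing else arrives.
\end{enumerate}
The competitor ignores the receptions of part 3 and otherwise acts as soon as it can. After part 2, both systems have a full battery and all ages equal to $1$.

The competitor actuates every packet of part 4 on arrival. Indeed, each unit spent before the central block is replaced, the central block uses the $M$ stored units, and each later packet is preceded by a harvest. Its sums of $A^*$ and $AI^*$ over a period are thus $\frac{n^2}2\sum_i\ell_i^2+O(n)$.

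The actuator empties its battery in part 3. In part 4, it acts only in the last slots of shared pieces, each time on the packet from the first slot of that piece. Consider a piece $i'$, excluding its last slot. There, the AoAI equals the time spent in the piece plus $n\sum_{i:\,i\prec i'}\ell_i+O(1)$. Over whole periods, as $n\to\infty$, the ratio of the AoAI sums therefore tends to
\begin{equation}\label{eq:ray}
1+\frac{2\sum_{i\prec i'}\ell_i\ell_{i'}}{\sum_i\ell_i^2}.
\end{equation}
For $h=0$, the actuator never acts in part 4, so the ratio of the AoA sums has the same limit. Equal lengths then give $M+1$, which shows that (\ref{eq:wA}) is sharp.

For the AoAI with $M=1$, equal lengths and $h\to\infty$ give $3$. For $M\ge2$, scaling and continuity allow any positive real lengths in (\ref{eq:ray}). Assign $1$ to both ends of the central block, $(\theta-1)/(M-1)$ to its interior indices, and $\theta^{-d}$ to the indices at distance $d$ outside it. For each index $i$, add the values at the other indices that share a block with $i$. By (\ref{eq:id}), the result is $(c-1)\ell_i$, except at $i=0$ and $i=m$, where it falls short by $\theta^{-h-1}$. Hence (\ref{eq:ray}) tends to $c_M$ as $h\to\infty$, and (\ref{eq:wAI}) is sharp.

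\begin{thebibliography}{99}
\bibitem{kountouris} M. Kountouris and N. Pappas, ``Semantics-empowered communication for networked intelligent systems,'' \textit{IEEE Commun. Mag.}, 2021.
\bibitem{wpt} A. Nikkhah, A. Ephremides, and N. Pappas, ``Age of actuation in a wireless power transfer system,'' in \textit{IEEE INFOCOM Workshops}, 2023.
\bibitem{source} A. Nikkhah, A. Ephremides, and N. Pappas, ``Age of actuated information and age of actuation in a data-caching energy harvesting actuator,'' arXiv:2401.17011, 2024.
\bibitem{extended} A. Nikkhah, A. Ephremides, and N. Pappas, ``Semantics in actuation systems: From age of actuation to age of actuated information,'' arXiv:2601.15496, 2026.
\bibitem{scheduling} A. Nikkhah, A. Ephremides, and N. Pappas, ``When fresh information is not enough: Age-of-actuation-optimal scheduling for energy-harvesting actuators,'' arXiv:2610.22304, 2026.
\bibitem{zheng} X. Zheng, S. Zhou, Z. Jiang, and Z. Niu, ``Closed-form analysis of non-linear age of information in status updates with an energy harvesting transmitter,'' \textit{IEEE Trans. Wireless Commun.}, 2019, arXiv:1906.00192.
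\bibitem{elmagid} M. A. Abd-Elmagid and H. S. Dhillon, ``Closed-form characterization of the MGF of AoI in energy harvesting status update systems,'' arXiv:2105.07074, 2021.
\bibitem{yates} R. D. Yates, ``Lazy is timely: Status updates by an energy harvesting source,'' in \textit{IEEE ISIT}, 2015.
\bibitem{wu} X. Wu, J. Yang, and J. Wu, ``Optimal status update for age of information minimization with an energy harvesting source,'' \textit{IEEE Trans. Green Commun. Netw.}, 2018.
\bibitem{loynes} R. M. Loynes, ``The stability of a queue with non-independent inter-arrival and service times,'' \textit{Proc. Cambridge Philos. Soc.}, 1962.
\bibitem{siegmund} D. Siegmund, ``The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes,'' \textit{Ann. Probab.}, 1976.
\bibitem{asmussen} S. Asmussen and K. Sigman, ``Monotone stochastic recursions and their duals,'' \textit{Probab. Eng. Inf. Sci.}, 1996.
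\bibitem{takacs} L. Tak\'acs, \textit{Combinatorial Methods in the Theory of Stochastic Processes}. Wiley, 1967.
\bibitem{ivanovs} J. Ivanovs and Z. Palmowski, ``Occupation densities in solving exit problems for Markov additive processes and their reflections,'' \textit{Stochastic Process. Appl.}, 2012.
\end{thebibliography}

\end{document}
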